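\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,square]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemmaA}{Lemma}[section]
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large Reversals of Market Preference in Dual Market Dynamic Pricing}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A firm with a fixed supply schedule sells from one stock in an on-site market, served at once, and a long-distance market, served one period later. For identical markets with multiplicative demand noise, Chen, Fleischhacker and Katehakis concluded that the preferred market switches only once as inventory grows, from long-distance to on-site. We determine when this is true and what it can cost to assume it. Let $u$ be the lowest value of the noise and $z$ its size-biased critical fractile. If $z\le 2u$, the conclusion holds for all strictly concave revenue functions. If $z>2u$ and the noise is independent with a bounded, continuous, positive density, then any two disjoint open subsets of an inventory interval occur as the preference regions of a two-period instance. A policy allowed $k$ reversals of the expected order need lose at most $c_hc_p\bar d/((k+2)(c_h+c_p))$ per period, where $c_h,c_p$ are the holding and shortage costs and $\bar d$ is the largest mean demand. Over two-period instances this constant is exact for $k=0$ with independent noise, and for every $k$ with perfectly correlated noise. For a fixed density as above with $z>2u$, and with noise-free periods permitted, the worst undiscounted loss over $T$ periods has order $T/(k+1)^2$.
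\end{abstract}

\section{Introduction}

This paper studies which of two markets a firm should favor when both draw on the same inventory. We use the model of Chen, Fleischhacker and Katehakis \citep{CFK}. In each period a retailer receives a predetermined shipment and sets two prices, one for on-site (store) customers and one for long-distance (online) customers, who accept a delay of one period. The market with the larger mean demand is called \emph{preferred}. When the markets differ only in the delay, the preferred market is the one with the lower price. The question is therefore whether to run a store promotion or an online promotion.

The answer offered in \citep{CFK} is a simple rule: favor the long-distance market below some inventory level and the on-site market above it. The authors draw this rule from their Theorem~5, which concerns identical markets with multiplicative noise, and they remark that further theory for this case seems out of reach. Their theorem, however, identifies the preferred market through the sign of an expression that contains the optimal decision. It does not show that this sign changes only once.

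We show exactly how far the rule extends, under the same hypothesis of identical markets and multiplicative noise. Let $u$ be the lowest value of the noise, and let $z$ be the $c_p/(c_h+c_p)$ fractile of its size-biased distribution. Call a noise law regular if it has a bounded density that is continuous and positive inside an interval and zero outside it.

\begin{enumerate}
\item \emph{When the rule holds.} It is optimal whenever $z\le 2u$ (Theorem~\ref{th:bound}). For independent noise with any regular law having $z>2u$, the two preference regions within an interval of inventory levels can be arbitrary disjoint open sets (Theorem~\ref{th:sets}).
\item \emph{How large a reversal can be.} When $z>2u$ and the on-site market has been preferred at some level, the ratio of long-distance to on-site demand stays below $z/u-1$ at all higher levels where the long-distance market is preferred. For independent regular noise, the ratio can approximately follow any finite sequence below this bound (Theorem~\ref{th:swings}).
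\item \emph{What ignoring reversals costs.} We give a distribution-free bound on the loss from allowing only $k$ reversals. Its constant is exact for the rule of \citep{CFK} with independent noise, and for all $k$ with correlated noise (Theorem~\ref{th:loss}). For a fixed regular law with $z>2u$, and with noise-free periods permitted, the worst undiscounted loss has order $T/(k+1)^2$ (Theorem~\ref{th:rate}).
\end{enumerate}

Section~\ref{s:lit} reviews related work and Section~\ref{s:model} states the model. Section~\ref{s:results} presents the results, and Section~\ref{s:disc} discusses their implications and limits. All proofs are in the appendix.

\section{Literature Review}\label{s:lit}

The closest work is \citep{CFK}, which extends the backlogging models of Federgruen and Heching \citep{FH} and Chen and Simchi-Levi \citep{CS} to two markets with exogenous supply. We do not contradict its Theorem~5, and the first step of our Lemma~\ref{lem:index}(ii) is the exchange argument used to prove that theorem. What we settle is the single-switch conclusion drawn in the paragraph after it. That paragraph states the order of the two markets in both directions. We follow the order in its managerial conclusion, and our counterexamples rule out both.

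Multiplicative demand is closely related to random yield. Sourcing from several unreliable suppliers is studied in \citep{AA,FY,CFS}, and threshold or almost-threshold policies have since been obtained for general supply functions \citep{FS,FFS}. Dependent supplies are treated in \citep{FJS}. The threshold results say whether a given source is used. Our question is how the ranking of two active outlets, identical except for timing, changes with inventory. Pricing with shared store and online inventory is also studied by Harsha, Subramanian and Uichanco \citep{HSU}, whose focus is on tractable policies. We know of no earlier condition for a single switch of market preference in the model of \citep{CFK}, and of no earlier bound on the cost of imposing one.

Several of our tools are classical. The size-biased fractile is familiar from the random yield newsvendor \citep{HG}. That equal shares are optimal for symmetric risks is due to Samuelson \citep{Sam}, and we use the monotone comparative statics of Topkis \citep{Top}. Designing a concave dynamic program to have a prescribed policy goes back to Boldrin and Montrucchio \citep{BM}, who may choose a general return function. Here the holding cost and the dynamics are fixed, and the freedom lies in univariate revenue functions. In a different model, Baideriakov, Novikov and Stepanov \citep[Theorem~5.1]{BNS} give a sharp count of the ranges of advertising scale on which an immediate markdown is optimal.

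\section{The Basic Model}\label{s:model}

In period $t=1,\dots,T$ the firm has inventory $I$, receives $q_t\ge0$, and so has $x=I+q_t$ units available. It chooses mean demands $a$ (on-site) and $b$ (long-distance) in $[0,\bar d_t]$. The realized demands are $\eps_{s,t}a$ and $\eps_{\ell,t}b$, and shortages are backlogged. Let $H(y)=c_hy^++c_py^-$ with $c_h,c_p>0$, and let $\alpha\in(0,1]$ be the discount factor. The optimal profit satisfies $V_{T+1}(I)=c_e\min\{0,I\}$ and
\begin{equation}\label{eq:dp}
V_t(I)=\max_{a,b}\Big\{R_t(a)+R_t(b)-\E H(x-\eps_{s,t}a)+\alpha\E V_{t+1}(x-\eps_{s,t}a-\eps_{\ell,t}b)\Big\}.
\end{equation}
As in \citep{CFK}, $b=0$ in period $T$. An \emph{instance} is a set of data satisfying the following.

\begin{assumption}\label{as:main}
(i) $R_t$ is twice continuously differentiable, strictly increasing and strictly concave, with $R_t(0)=0$.
(ii) The pairs $(\eps_{s,t},\eps_{\ell,t})$ are independent over time. Each pair is exchangeable, nonnegative and bounded, with means one.
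(iii) $R_t'(0)>\max\{c_h,c_p\}$ and $c_e>R_T'(0)-c_p$.
\end{assumption}

Part (iii) is Assumption~1 of \citep{CFK}. Part (ii) includes their case of independent, identically distributed noise. The price $R_t(d)/d$ is strictly decreasing in $d$.

Fix $t<T$, drop the time index, and put $W=\alpha V_{t+1}$. This function is concave by the usual induction. The objective in (\ref{eq:dp}) is $J=B-h$, where
\begin{equation}\label{eq:B}
B(x,a,b)=R(a)+R(b)+\E W(x-\eps_sa-\eps_\ell b),\qquad h(x,a)=\E H(x-\eps_sa).
\end{equation}
In $(a,b)$, the function $B$ is symmetric, strictly concave and submodular. The maximizer $(a^*(x),b^*(x))$ of $J$ is therefore unique and continuous in $x$.

A decision rule prefers the on-site market where $a>b$ and the long-distance market where $a<b$. A \emph{reversal} is a pair of levels $x<x'$ with the on-site market preferred at $x$ and the long-distance market preferred at $x'$. The number of reversals is the supremum of those $n$ for which there are $n$ such pairs with $x_1<x_1'<\dots<x_n<x_n'$. Let $\Pi_k$ be the class of deterministic Markov policies with at most $k$ reversals in each period. Equal prices are allowed everywhere, so $\Pi_0$ is the class of policies that obey the rule of \citep{CFK}. The \emph{loss} of a policy from initial inventory $I$ is $V_1(I)$ minus its expected profit.

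Let $F$ be the common marginal law of the noise, and let $u$ and $U$ be the ends of its support. Define
\begin{equation}\label{eq:z}
G(y)=\E[\eps_s\mathbf 1\{\eps_s\le y\}],\qquad z=\min\Big\{y:G(y)\ge\frac{c_p}{c_h+c_p}\Big\}>0,\qquad S=\eps_s+\eps_\ell .
\end{equation}
The law $F$ is \emph{regular} if it has a bounded density $f$ that is continuous and positive on $(u,U)$. In that case $u<z<U$. Uniform and truncated normal laws are regular. An \emph{$F$-instance} is one in which all noise variables are independent with law $F$.

\section{Structure of Market Preference}\label{s:results}

\subsection{A Condition for a Single Switch}

We compare two benchmarks:
\[
w(x)=x^+/z,\qquad d^0(x)=\arg\max_{0\le d\le\bar d}B(x,d,d).
\]
The first is an on-site demand that minimizes the current holding and shortage cost. The second is the demand the firm would choose in each market if it ignored that cost.

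\begin{lemma}\label{lem:index}
The following statements hold.
\begin{itemize}
\item[(i)] $d^0$ is continuous and nondecreasing, and $2u\,(d^0(x')-d^0(x))\le x'-x$ for $x<x'$.
\item[(ii)] If $a^*>b^*$, then $d^0<a^*\le w$. If $a^*<b^*$, then $w\le a^*<d^0$.
\item[(iii)] Suppose the noise is independent and regular, and that $w(x)$ and $d^0(x)$ lie in $(0,\bar d)$. Then $b^*(x)-a^*(x)$ has the same sign as
\[
\psi(x)=R'(w)-\E\big[\eps_\ell W'\big(w(z-S)\big)\big].
\]
\end{itemize}
\end{lemma}

A reversal thus requires $d^0$ to overtake $w$. The slope of $w$ is $1/z$, while that of $d^0$ is at most $1/(2u)$. This explains the first theorem.

\begin{theorem}\label{th:bound}
In any period with $z\le2u$, the optimal decision rule has no reversal. If $u>0$ and $x<x'$ is a reversal of the optimal rule, then
\begin{equation}\label{eq:ratio}
1<\frac{b^*(x')}{a^*(x')}<1+\Big(\frac zu-2\Big)\Big(1-\frac{x}{x'}\Big)<\frac zu-1 .
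\end{equation}
\end{theorem}

Since $z\le U$, the rule of \citep{CFK} is optimal for all costs when $U\le2u$. This covers any demand that stays within one third of its mean.

\subsection{Arbitrary Preference Patterns}

Without the condition $z\le 2u$, the rule fails already for linear demand and uniform noise.

\begin{example}\label{ex:lin}
Let $T=2$, $\alpha=1$, $q_1=q_2=0$, $c_h=7$, $c_p=9$ and $c_e=624$, with independent noise uniform on $[0,2]$. At a price $p\in[361,585]$, mean demand is $16(585-p)$ in period 1 and $(585-p)/56$ in period 2. In period 1 the firm prefers the on-site market at $I=1$, the long-distance market at $I=48$, and the on-site market again at $I=600$.
\end{example}

In the example, stock left for the small second period quickly loses value. At $I=48$ the firm wants to sell more than the store can serve without excessive shortage, and it uses the delayed market to do so. At $I=600$, falling marginal revenue has again become the stronger force.

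To build general examples we need to know which functions $W$ can occur. Up to a linear term, every smooth strictly concave function does.

\begin{lemma}\label{lem:real}
Fix $c_h,c_p,\alpha$, numbers $X,\bar d>0$, and a first-period noise pair with regular marginal $F$. Let $R$ on $[0,\bar d]$ and $W$ on $\mathbb R$ be twice continuously differentiable and strictly concave, not necessarily increasing, with $R(0)=0$. There is a two-period instance with $q_1=0$, $R_1(d)=R(d)+\lambda d$ for some $\lambda$, and second-period noise law $F$, whose first-period objective for $x\in[0,X]$ differs from $B-h$ in (\ref{eq:B}) by a function of $x$ alone.
\end{lemma}

By continuity, the two preference regions of an optimal rule are disjoint open sets. When $z>2u$, nothing more can be said about them on the range $0<x<z\bar d$.

\begin{theorem}\label{th:sets}
Fix $c_h,c_p,\alpha$ and a regular law $F$ with $z>2u$. Let $O_s$ and $O_\ell$ be disjoint open subsets of $(0,z)$. There is a two-period $F$-instance with $\bar d_1=1$ in which, for $x\in(0,z)$ in period 1, the on-site market is preferred exactly on $O_s$ and the long-distance market exactly on $O_\ell$.
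\end{theorem}

Theorems~\ref{th:bound} and \ref{th:sets} give a dichotomy for every regular law and every pair of costs. \emph{The single-switch rule is optimal in all $F$-instances if and only if $z\le2u$.} Otherwise a single instance can have infinitely many reversals. In particular, the rule fails in some instance for every regular law whose support reaches zero, such as the truncated normal laws used in \citep{CFK}.

The reversals can also be as large as Theorem~\ref{th:bound} permits.

\begin{theorem}\label{th:swings}
Fix $c_h,c_p,\alpha$ and a regular law $F$. Let $0<x_1<\dots<x_n$, $a_j=x_j/z$ and $b_j\ge0$. Suppose the totals $m_j=a_j+b_j$ satisfy
\begin{equation}\label{eq:nest}
u(m_{j+1}-m_j)<x_{j+1}-x_j<U(m_{j+1}-m_j),\qquad j<n .
\end{equation}
For every $\delta>0$ there is a two-period $F$-instance, with linear demand in period 1, whose optimal first-period action at each $x_j$ is within $\delta$ of $(a_j,b_j)$.
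\end{theorem}

When $z>2u>0$, take $b_1$ just below $a_1$ and $m_2-m_1$ just below $(x_2-x_1)/u$. This shows that the middle bound in (\ref{eq:ratio}) is sharp for every value of $x/x'$.

Next take any ratios $\rho_1,\dots,\rho_n\in[0,z/u-1)$, where $z/0=\infty$, and put $b_j=\rho_ja_j$. Condition (\ref{eq:nest}) holds once the $x_j$ grow fast enough, because $u<z/(1+\rho_j)<U$. For $u=0$, the store's share of expected sales can therefore swing between nearly $0$ and nearly $1$ any number of times.

\begin{remark}\label{rem:close}
The construction can close the long-distance market exactly at each $x_j$ with $b_j=0$. That market can thus open, close and reopen, contrary to the long-distance part of \citep[Theorem~2(i)]{CFK}. The discrepancy arises in the proof of their Lemma~3(i), which sets $H''=0$ inside an expectation and so omits the kink of $H$. We use neither of those two statements.
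\end{remark}

\subsection{The Cost of Ignoring Reversals}

A retailer may want a simple rule even when it is not optimal. The next theorem gives the worst-case cost of that choice. Write $c^*=c_hc_p/(c_h+c_p)$.

\begin{theorem}\label{th:loss}
Fix $c_h,c_p,\alpha$ and an integer $k\ge0$.
\begin{itemize}
\item[(i)] In every instance, some policy in $\Pi_k$ has loss at most
$\displaystyle\frac{c^*}{k+2}\sum_{t<T}\alpha^{t-1}\bar d_t$
from every initial inventory.
\item[(ii)] For each $\eta<c^*/(k+2)$ there is a two-period instance with $\bar d_1=1$, a regular noise law and $\eps_s=\eps_\ell$, in which every policy in $\Pi_k$ loses more than $\eta$ from some initial inventory.
\item[(iii)] Statement (ii) holds with independent noise for each $\eta<c^*/(2k+2)$.
\end{itemize}
\end{theorem}

For $k=0$, parts (i) and (iii) coincide. In the independent two-period model, the worst-case cost of the best single-switch policy is therefore exactly
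\[
\frac{c_hc_p}{2(c_h+c_p)}\,\bar d_1 .
\]

The noise law in these lower bounds depends on $k$ and $\eta$. For a fixed law the loss falls faster with $k$. It can still recur throughout the horizon, even when the initial inventory is known.

\begin{theorem}\label{th:rate}
Fix $c_h,c_p$ and a regular law $F$ with $z>2u$. Consider instances with $\alpha=1$ and $\bar d_t\le1$ in which the noise in each period is either independent with law $F$ or identically one. Let $k\ge0$.
\begin{itemize}
\item[(i)] In every such instance some policy in $\Pi_k$ has, from every initial inventory, loss at most
\[
2(c_h+c_p)\,U^2\|f\|_\infty\Big(1-\frac{2u}{z}\Big)^2\frac{T}{(k+1)^2}.
\]
\item[(ii)] There is a constant $c_F>0$, depending only on $F,c_h,c_p$, with the following property. For every $k$ and every $T$ divisible by three, there is such an instance in which every policy in $\Pi_k$ loses at least $c_FT/(k+1)^2$ from initial inventory zero.
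\end{itemize}
\end{theorem}

\section{Discussion and Conclusion}\label{s:disc}

Table~\ref{tab} summarizes the results for a fixed regular law. The test $z\le2u$ uses only the noise distribution and the ratio of the two inventory costs. A retailer with identical markets can apply it without estimating a demand curve. A higher shortage cost raises $z$, so it makes the test harder to pass.

\begin{table}[ht]
\centering
\caption{Identical markets with independent noise of a fixed regular law}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & $z\le2u$ & $z>2u$\\
\hline
Reversals of the optimal rule & none & possibly infinitely many\\
Supremum of $b^*/a^*$ at the end of a reversal & -- & $z/u-1$\\
Worst loss of $\Pi_k$ (noise-free periods permitted) & $0$ & order $T/(k+1)^2$\\
\hline
\end{tabular}
\end{table}

When the test fails, the upper bounds come from a simple policy. The firm charges one price in both markets unless the gain from separate prices exceeds a tolerance.

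Our constructions use demand curves that vary over time, and they may need large marginal revenues and a large terminal cost. The losses are absolute amounts and need not be a large fraction of revenue. We have not determined which preference patterns occur with stationary data, or whether the noise-free periods in Theorem~\ref{th:rate}(ii) can be removed. For independent noise and $k\ge1$, Theorem~\ref{th:loss} fixes the constant only within a factor of two.

\appendix
\section{Appendix: Proofs}

Write $\bar c=c_h+c_p$. The function $h(x,\cdot)$ is convex with slopes in $[-c_h,c_p]$. For $x\le0$ its slope is $c_p$. For $x,a>0$ its left derivative is
\begin{equation}\label{eq:ha}
h_a(x,a)=c_p-\bar c\,G(x/a).
\end{equation}
Hence $h(x,\cdot)$ is nonincreasing on $[0,w]$ and increasing on $[w,\infty)$. For regular $F$ and $x>0$ it is differentiable, and $w$ is its only stationary point.

The \emph{regret} of an action is the optimal value of $J$ minus the value of $J$ at that action. Telescoping (\ref{eq:dp}) shows that the loss of a policy is the expected discounted sum of its regrets.

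\begin{lemmaA}\label{lem:ex}
Let $x<x'$, $a\le a'$ and $b<b'$. If $b$ maximizes $B(x,a,\cdot)$ and $b'$ maximizes $B(x',a',\cdot)$, then $u(a'+b'-a-b)\le x'-x$.
\end{lemmaA}

\begin{pf}{Lemma~\ref{lem:ex}}
Suppose not. Put $Y=x-\eps_sa-\eps_\ell b$ and $Y'=x'-\eps_sa'-\eps_\ell b'$. For small $\delta\in(0,b'-b)$,
\[
Y-\eps_\ell\delta-Y'\ \ge\ u(a'+b'-a-b-\delta)-(x'-x)\ \ge\ 0 .
\]
So $Y-\eps_\ell\delta$ and $Y'+\eps_\ell\delta$ lie in $[Y',Y]$ and have sum $Y+Y'$. Concavity of $W$ and strict concavity of $R$ give
\[
B(x,a,b+\delta)+B(x',a',b'-\delta)>B(x,a,b)+B(x',a',b'),
\]
a contradiction.
\end{pf}

\begin{pf}{Lemma~\ref{lem:index}}
By symmetry and strict concavity, $(d^0,d^0)$ is the unique maximizer of $B(x,\cdot,\cdot)$ on the whole square.

(i) Uniqueness gives continuity. The function $B(x,d,d)$ is supermodular in $(x,d)$, which gives monotonicity. The last claim is Lemma~\ref{lem:ex}.

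(ii) Suppress $x$ and write $(a,b)$ for the optimal action. Let $a>b$. For $0<\delta<a-b$, symmetry and strict concavity give $B(a-\delta,b+\delta)>B(a,b)$. Optimality then forces $h(a-\delta)>h(a)$, so $a\le w$. If $d^0\ge a$, submodularity gives
\begin{equation}\label{eq:sub}
B(a,a)-B(a,b)\ \ge\ B(d^0,a)-B(d^0,b)\ >\ 0 .
\end{equation}
The last inequality holds because $B(d^0,\cdot)$ is strictly concave with its maximum at $d^0$. This contradicts the optimality of $b$, so $d^0<a$.

If $a<b$, the same exchange gives $h(a+\delta)>h(a)$ for small $\delta>0$, so $a\ge w$. If moreover $d^0\le a$, then (\ref{eq:sub}) holds again, which is impossible.

(iii) The derivative of $B(d,d)$ at $d=w$ is $2\psi$, so $\psi$ has the sign of $d^0-w$. By (ii), it remains to show that $a^*=b^*=d$ implies $d^0=w$. If $d\ne d^0$, submodularity gives
\[
B(d,d^0)-B(d,d)\ge B(d^0,d^0)-B(d^0,d)>0,
\]
contrary to optimality. So $d=d^0\in(0,\bar d)$. At this point $B$ is differentiable, since $S$ has a density, and its gradient vanishes. Hence $h_a(x,d)=0$ and $d=w$.
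\end{pf}

\begin{pf}{Theorem~\ref{th:bound}}
Let $x<x'$ be a reversal, and use primes for quantities at $x'$. Lemma~\ref{lem:index}(ii) gives $x>0$ and
\[
b<a\le w<w'\le a'<b'.
\]
If $u=0$, then $z>2u$. If $u>0$, Lemma~\ref{lem:ex} gives $a'+b'<2w+z(w'-w)/u$. Dividing by $a'\ge w'$ yields
\[
1+\frac{b'}{a'}<\frac{2x}{x'}+\frac zu\Big(1-\frac x{x'}\Big),
\]
which is the middle inequality of (\ref{eq:ratio}). Since $b'>a'$, it forces $z>2u$, and the last inequality follows.
\end{pf}

\begin{pf}{Example~\ref{ex:lin}}
Here $G(y)=y^2/4$ on $[0,2]$, so $z=3/2$. Also $R_1'(d)=585-d/8$ on $[0,3584]$ and $R_2'(d)=585-112d$ on $[0,4]$, and Assumption~\ref{as:main} holds.

The concave function $W=V_2$ has slope $633$ on $y<0$ and slope $-7$ on $y>8$. At $y=1$, the second-period first-order condition $R_2'(d)=633-640\,G(y/d)$ is solved by $d=1$. Hence $W'(1)=633-640F(1)=313$. For $0\le s\le2$ we have $\E[\eps_\ell\mathbf 1\{S\le s\}]=s^3/24$, which equals $9/64$ at $s=z$. Therefore
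\begin{align*}
\psi(1)&\le585-\big(633-320\cdot\tfrac9{64}\big)=-3,\\
\psi(48)&\ge581-\big(633-640\cdot\tfrac{(5/4)^3}{24}\big)=\tfrac1{12},\\
\psi(600)&\le535-\big(633-640\cdot\tfrac9{64}\big)=-8 .
\end{align*}
The second line uses $48-32S>8$ for $S<5/4$. At all three levels, the derivative of $B(x,d,d)/2$ is at least $585-313>0$ at $d=0$, and at most $137-543<0$ at $d=3584$. So $d^0$ is interior and Lemma~\ref{lem:index}(iii) applies.
\end{pf}

\begin{pf}{Lemma~\ref{lem:real}}
Put $L=X+2U\bar d$, $q_2=L$, $P=c_p+\alpha c_e$ and $C=c_h+P$. With $y>0$ units available and mean demand $d>0$, the last-period objective $J_2$ satisfies
\[
\partial_dJ_2=R_2'(d)-P+C\,G(y/d),\qquad \partial_yJ_2=P-C\,F(y/d).
\]
For $y\in[0,2L]$ define
\[
\zeta(y)=F^{-1}\Big(\frac12-\frac{W'(y-L)}{\alpha C}\Big),\qquad d(y)=\frac{y}{\zeta(y)} .
\]
For large $c_e$, the function $\zeta$ is well defined, continuously differentiable and strictly increasing. As $c_e\to\infty$, it tends uniformly to the median $\zeta_0>0$ of $F$, and $\zeta'$ tends uniformly to zero. So $d'(y)>0$ throughout when $c_e$ is large. Set $\bar d_2=d(2L)$, $R_2(0)=0$ and
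\[
R_2'(d(y))=P-C\,G(\zeta(y)).
\]
Then $R_2'$ is continuously differentiable and strictly decreasing, and $R_2'<P\le c_p+c_e$. Also $R_2'/C\to1-G(\zeta_0)>0$ uniformly. Hence $R_2$ satisfies Assumption~\ref{as:main} for large $c_e$.

By the first-order condition, $d(y)$ is optimal at $y$. Thus, for $I\in(-L,L)$,
\[
\alpha V_2'(I)=\alpha\big(P-C\,F(\zeta(I+L))\big)=\lambda+W'(I),\qquad\lambda=\alpha(P-c_h)/2 .
\]
Since $\lambda\to\infty$ with $c_e$, the function $R_1(d)=R(d)+\lambda d$ also satisfies Assumption~\ref{as:main}. For $x\in[0,X]$ the next inventory lies in $[-L,L]$. Because the noise has mean one, the terms in $\lambda$ add up to $\lambda x$.
\end{pf}

\begin{pf}{Theorem~\ref{th:sets}}
Since $z>2u$ and the noise is independent, $S<z$ has positive probability. Choose $\nu>0$ so small that
\[
A=\E\Big[\eps_\ell\Big(\big((z-S)^+\big)^2-\nu\big((z-S)^-\big)^2\Big)\Big]>0 .
\]
For a continuously differentiable $g$ with $|g'(d)|\le Ad$ on $[0,1]$, define
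\begin{equation}\label{eq:gadget}
W_0(y)=-\tfrac13\big((y^+)^3+\nu(y^-)^3\big),\qquad R_0(d)=\int_0^d\big(-As^2+g(s)\big)\,ds .
\end{equation}
Both functions are twice continuously differentiable and strictly concave. Since $\E[\eps_\ell W_0'(w(z-S))]=-Aw^2$, this pair has $\psi(zw)=g(w)$.

Every open subset of $\mathbb R$ is the positivity set of a smooth nonnegative function. So there is a smooth $g$ on $\mathbb R$ that is positive on $O_\ell/z$, negative on $O_s/z$, and zero elsewhere. It has $g(0)=g'(0)=g(1)=0$. After multiplying it by a small positive constant, we have $|g'(d)|\le Ad$ on $[0,1]$.

Let $0<x<z$. The derivative of $B(x,d,d)/2$ equals $x^2>0$ at $d=0$. At $d=1$ it equals
\[
-A-\E[\eps_\ell W_0'(x-S)]<-A-\E[\eps_\ell W_0'(z-S)]=0 .
\]
So $d^0(x)$ is interior, and by Lemma~\ref{lem:index}(iii), $b^*-a^*$ has the sign of $g(x/z)$. Lemma~\ref{lem:real} supplies an instance with these optimal actions.
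\end{pf}

\begin{pf}{Theorem~\ref{th:swings} and Remark~\ref{rem:close}}
Take $\bar d$ larger than all $a_j$ and $b_j$, and let $R(d)=-d^2/2$. The variable $Y_j=x_j-\eps_sa_j-\eps_\ell b_j$ has support $[l_j,r_j]=[x_j-Um_j,\,x_j-um_j]$. By (\ref{eq:nest}), $l_j$ strictly decreases and $r_j$ strictly increases in $j$.

We construct a continuously differentiable $v$ with $v'\le-1$ and
\begin{equation}\label{eq:interp}
\E[\eps_\ell v(Y_j)]=-b_j,\qquad j=1,\dots,n .
\end{equation}
Start from $v(y)=-y+\text{const}$, with the constant chosen to give (\ref{eq:interp}) for $j=1$. At step $j\ge2$, if the left side is too large, subtract a positive multiple of $((y-r_{j-1})^+)^2$. If it is too small, add a positive multiple of $((l_{j-1}-y)^+)^2$. Each of these squares is positive at $Y_j$ with positive probability, so a suitable multiple gives equality. Each vanishes on all earlier supports, so the earlier equalities persist.

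Let $W'=v$. By (\ref{eq:interp}), $\partial_bB(x_j,a_j,b_j)=0$, so $b_j$ is the unique maximizer of $B(x_j,a_j,\cdot)$. Apply Lemma~\ref{lem:real} to $\tau R$ and $\tau W$, which gives the objective $\tau B-h$. As $\tau\downarrow0$, $a^*(x_j)$ tends to the unique minimizer $a_j$ of $h(x_j,\cdot)$. Since $b^*(x_j)$ maximizes $B(x_j,a^*(x_j),\cdot)$, it tends to $b_j$. The revenue $\lambda d-\tau d^2/2$ is that of a linear demand curve.

For the remark, replace the right side of (\ref{eq:interp}) by $1$ whenever $b_j=0$. Then $\partial_bB(x_j,a,0)<0$ for $a$ near $a_j$, so $b^*(x_j)=0$ for small $\tau$.
\end{pf}

\begin{pf}{Theorem~\ref{th:loss}(i)}
Let $\Delta(x)$ be the regret of the best action with $a=b$. Both $d=(a^*+b^*)/2$ and $d=d^0$ satisfy $B(x,d,d)\ge B(x,a^*,b^*)$. For both, therefore, $\Delta\le h(x,d)-h(x,a^*)$. In particular
\begin{equation}\label{eq:Delta}
\Delta(x)\le h(x,d^0)-h(x,w).
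\end{equation}
Lemma~\ref{lem:index}(ii) and the slope bounds on $h$ now give
\begin{align*}
\Delta&\le c_h\min\{w/2,\ w-d^0\}&&\text{if }a^*>b^*,\\
\Delta&\le c_p\min\{(\bar d-w)/2,\ d^0-w\}&&\text{if }a^*<b^*.
\end{align*}

Define the \emph{$\eta$-rule} to use the optimal action where $\Delta>\eta$, and the best action with $a=b$ elsewhere. Its regret never exceeds $\eta$. Suppose it has reversals $x_1<x_1'<\dots<x_{k+1}<x_{k+1}'$. Then $\Delta>\eta$ at all these levels. Since $d^0$ is nondecreasing,
\[
w(x_1)>\frac{2\eta}{c_h},\qquad
w(x_{j+1})-w(x_j')>\frac{\eta}{c_h}+\frac{\eta}{c_p}\quad(j\le k),\qquad
\bar d-w(x'_{k+1})>\frac{2\eta}{c_p}.
\]
Adding these and using $w(x_j')\ge w(x_j)$ gives $\bar d>(k+2)\eta/c^*$. So for $\eta=c^*\bar d/(k+2)$ the rule has at most $k$ reversals. Use it in each period $t<T$, use the optimal rule in period $T$, and sum the regrets.
\end{pf}

\begin{pf}{Theorem~\ref{th:loss}(ii) and (iii)}
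The construction makes the desired total demand nearly rigid, and uses a rare event of very low demand to make that total jump at chosen inventory levels. Put $\beta=0$ for (ii) and $\beta=1$ for (iii), and let $0<\eta<c^*/(2+k(1+\beta))$. Since $\eta$ is arbitrary in this range, it suffices to force a regret of at least $\eta$ minus an arbitrarily small amount.

\emph{Levels and target actions.} Let $\sigma_s=\eta/c_h$, $\sigma_\ell=\eta/c_p$ and $\sigma=\sigma_s+\sigma_\ell=\eta/c^*$. By the choice of $\eta$ there are numbers
\[
\theta_j=\theta_1+(j-1)(1+\beta)\sigma\quad(j=1,\dots,k+1),\qquad \theta_1>2\sigma_s,\qquad\theta_{k+1}+2\sigma_\ell<1 .
\]
Let $0<\xi<\sigma/2$ be small. At $x_j=\theta_j$ the target action is $(\theta_j,\theta_j-2\sigma_s)$. At $x_j'=\theta_j+2\xi$ it is $(\theta_j,\theta_j+2\sigma_\ell)$. Put $n=j-1$ at $x_j$ and $n=j$ at $x_j'$. Since $(2-\beta)(1+\beta)=2$, the total demand of either target is
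\begin{equation}\label{eq:m}
m=\gamma+\beta\theta_j+2\sigma n,\qquad\text{where }\gamma=(2-\beta)\theta_1-2\sigma_s .
\end{equation}

\emph{Noise.} Each noise variable equals $\xi$ with probability $\xi$. In case (ii) it also equals $\xi^{-2}$ with probability $\xi^3$. The remaining mass is at the point $e_\xi$ that makes the mean one. The two variables are equal in case (ii) and independent in case (iii). Let $\mu=\E[\eps_s\eps_\ell]$. In both cases, as $\xi\downarrow0$,
\begin{equation}\label{eq:lim}
e_\xi\to1,\qquad\E|\eps_s-1|\to0,\qquad1/\mu\to\beta,\qquad\E\eps_s^2/\mu\to1 .
\end{equation}

\emph{Objective.} Let $\mathcal E=\{\eps_s=\eps_\ell=\xi\}$, fix $\Lambda>0$, and take
\[
R(d)=\Lambda\gamma d,\qquad
W(y)=-\frac{\Lambda y^2}{2\mu}-\frac{2\Lambda\sigma}{\xi\,\Pr(\mathcal E)}\sum_{i=1}^{k+1}(y-\theta_i)^+ .
\]
Let $x\in\{x_j,x_j'\}$, $(a,b)\in[0,1]^2$ and $Y=x-\eps_sa-\eps_\ell b$. Up to a constant, the quadratic part of $W$ contributes
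\[
\frac{\Lambda x}{\mu}(a+b)-\frac\Lambda2(a+b)^2-\frac\Lambda2\Big(\frac{\E\eps_s^2}{\mu}-1\Big)(a^2+b^2).
\]
On $\mathcal E$ we have $Y\in[x-2\xi,x]$. There the first $n$ terms of the sum are linear and the others vanish, so they contribute $2\Lambda\sigma n(a+b)$ plus a constant. Off $\mathcal E$ the contribution of the sum is nonpositive. At the target it is zero for small $\xi$, because there
\[
Y\le x-e_\xi\min\{a,b\}\le2\sigma_s+o(1)<\theta_1 .
\]
By (\ref{eq:m}) and (\ref{eq:lim}), the target therefore beats any action $(a,b)$ by at least
\begin{equation}\label{eq:gap}
\frac\Lambda2e^2+H(\theta_j-a)-o(1),\qquad e=a+b-m,
\end{equation}
where the $o(1)$ is uniform in $(a,b)$ as $\xi\downarrow0$ with $\Lambda$ fixed.

\emph{Regret.} A rule with at most $k$ reversals has $a\le b$ at some $x_j$, or $a\ge b$ at some $x_j'$. In the first case $\theta_j-a\ge\sigma_s-e/2$, so (\ref{eq:gap}) is at least $\eta-c_h^2/(8\Lambda)-o(1)$. In the second case $a-\theta_j\ge\sigma_\ell+e/2$, so it is at least $\eta-c_p^2/(8\Lambda)-o(1)$. Take $\Lambda$ large and then $\xi$ small.

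\emph{Smoothing.} With $\Lambda$ and $\xi$ fixed, approximate $R$ and $W$ uniformly on compact sets by smooth strictly concave functions, keeping $R(0)=0$. Approximate the noise law weakly by regular laws of mean one on a fixed compact interval, keeping the two variables equal or independent as before. The objective converges uniformly in $(a,b)$ at the $2k+2$ levels, so the regrets change arbitrarily little. Lemma~\ref{lem:real} now supplies the instance.
\end{pf}

\begin{pf}{Theorem~\ref{th:rate}(i)}
In a noise-free period $z=u=1$, so the optimal rule has no reversal. It also has none in period $T$. Consider any other period, and put $M=U^2\|f\|_\infty$. Since $yf(y)\le M/\sqrt{zy}$, we have $|G(y)-G(z)|\le2M|\sqrt{y/z}-1|$. By (\ref{eq:ha}), $|h_a|\le2\bar cM|\sqrt{w/a}-1|$ for $x>0$. Integrating and using (\ref{eq:Delta}) gives
\[
\Delta\le2\bar cM\big(\sqrt{d^0}-\sqrt w\big)^2 .
\]

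Let $e=(1-2u/z)/(k+1)$, and use the $\eta$-rule with $\eta=2\bar cMe^2$. If $x<x'$ is a reversal of this rule, then $x>0$, $d^0(x)<w(x)$ and $\sqrt{d^0(x')}-\sqrt{w(x')}>e$. Choose $y\in(x,x')$ with $d^0(y)=w(y)$, and put $r=\sqrt{d^0(x')}-\sqrt{d^0(y)}$. By Lemma~\ref{lem:index}(i),
\[
\frac{2u}{z}\,r\le\frac{w(x')-w(y)}{\sqrt{d^0(x')}+\sqrt{d^0(y)}}\le\sqrt{w(x')}-\sqrt{w(y)}<r-e .
\]
Thus $r>1/(k+1)$. The function $\sqrt{d^0}$ is nondecreasing with values in $[0,1]$, so the rule has at most $k$ reversals. Summing the regrets completes the proof.
\end{pf}

\begin{pf}{Theorem~\ref{th:rate}(ii)}
It suffices to build instances whose $\bar d_t$ are bounded in terms of $F$. Indeed, replacing $R_t(d)$, $q_t$, $\bar d_t$ by $sR_t(d/s)$, $sq_t$, $s\bar d_t$ multiplies all losses by $s$. The constants $A,K,\kappa,\tau,\delta,f_0$ below depend only on $F,c_h,c_p$.

\emph{Step 1: one period.} For $N\ge1$, use (\ref{eq:gadget}) with
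\[
g(d)=\frac{Ad\sin(Nd)}{2N},
\]
which satisfies $|g'(d)|\le Ad$. Let $B_0$ be the resulting function (\ref{eq:B}), and consider the objective $\tau B_0-h$ for $(a,b)\in[0,1]^2$ and $w=x/z\in[\frac14,\frac34]$.

On this range $|\partial_b^2B_0|\le K$ for some $K\ge2A$ independent of $N$. By (\ref{eq:ha}), $h_{aa}=\bar c\,x^2f(x/a)/a^3$ is uniformly positive for $a$ near $w$. With convexity, this gives $\kappa>0$ such that $h(x,a)-h(x,w)\ge\kappa(a-w)^2/2$ on the whole range.

Both partial derivatives of $B_0$ at $(w,w)$ equal $g=g(w)$. The action $(w,w+g/K)$ is feasible, and it beats $(w,w)$ by at least $\tau g^2/(2K)$. Call an action \emph{wrong} if $g\cdot(b-a)\le0$. By concavity of $B_0$, a wrong action beats $(w,w)$ by at most
\[
\tau g\,(a+b-2w)-\frac\kappa2(a-w)^2\le2\tau g\,(a-w)-\frac\kappa2(a-w)^2\le\frac{2\tau^2g^2}{\kappa}.
\]
For $\tau\le\kappa/(8K)$, every wrong action therefore has regret at least $\tau g^2/(4K)$.

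\emph{Step 2: the instance.} Let $L=4U$ and $c_0=\min\{c_h,c_p\}/4$. Outside $[-L,L]$, replace $W_0$ by its tangent lines at $\pm L$. This does not affect Step 1. Fix $\tau\in(0,\kappa/(8K)]$ with $|\tau W_0'|\le c_0$. The horizon consists of $T/3$ cycles of three periods, each cycle with its own number $\lambda$:
\begin{center}
\begin{tabular}{lcccl}
\hline
Period & $q$ & $\bar d$ & Noise & Revenue $R(d)$\\
\hline
scatter & $2$ & $1$ & $F$ & $(\lambda+c_0+2\bar c+2)d-d^2/2$\\
test & $z/2$ & $1$ & $F$ & $\lambda d+\tau R_0(d)$\\
clearing & $L$ & $2L$ & none & $\lambda d+\tau\big(W_0(d-L)-W_0(-L)\big)$\\
\hline
\end{tabular}
\end{center}

Relax the problem by allowing any real $a$ in clearing periods. We compute the relaxed value functions, which are concave, and choose the numbers $\lambda$ backwards in time.

In the last cycle take $\lambda>c_0$ and $c_e>\lambda+c_0$. In the final period $0<R'<c_e$, so $a=x$ is optimal. In an earlier clearing period, let $\bar V$ be the next relaxed value function and $\lambda^+$ a supergradient of it at $0$. Set $\lambda=\lambda^+-2c_0$, so that $R'-\lambda^+\in[-3c_0,-c_0]$. Since $H(y)\ge4c_0|y|$,
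\begin{equation}\label{eq:clear}
R(a)+R(b)-H(x-a)+\bar V(x-a-b)\le R(x)+\bar V(0)-c_0|x-a|-c_0b .
\end{equation}
Hence $(x,0)$ is optimal, and an action that leaves inventory $I$ has regret at least $c_0|I|$.

It follows that the relaxed value at the start of every clearing period is $\lambda I+\tau W_0(I)$ plus a constant. So the test period has the objective of Step 1, up to a function of $x$. Its value function minus $\lambda I$ is Lipschitz with constant $c_0+\bar c$. The scatter objective therefore increases at rate at least one in both $a$ and $b$. Its optimal action is $(1,1)$, and the regret of $(a,b)$ is at least $2-a-b$.

The scatter value function minus $\lambda I$ is Lipschitz with constant $c_0+2\bar c$. So $\lambda$ changes by at most $3c_0+2\bar c$ from one cycle to the next. Taking the last $\lambda$ large enough, and then $c_e$, makes Assumption~\ref{as:main} hold in every period.

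From initial inventory zero, the relaxed optimal policy starts each cycle at zero and has $x\in[0,2L]$ in each clearing period. It is thus feasible in the original problem, and the two optimal values agree. The loss of any feasible policy is therefore the expected sum of its regrets in the relaxed problem.

\emph{Step 3: the loss per cycle.} If a cycle starts with inventory $I$ and scatter action $(a,b)$, then in its test period
\[
w=\tfrac12+(I+2-\eps_sa-\eps_\ell b)/z .
\]
Call the cycle \emph{typical} if $|I|\le\delta$ and $a,b\ge1-\delta$. This is decided before the noise of the cycle is drawn. Since $f$ is continuous and positive at $1$, we can choose $\delta\in(0,\frac14)$ and $f_0>0$ so that in a typical cycle $w$ has conditional density at least $f_0$ on $[\frac12-\delta,\frac12+\delta]$.

Take $N=\pi(2k+3)/\delta$. This window then contains $2k+2$ consecutive full oscillations of $\sin(Nw)$, each beginning with its negative half. Each oscillation contains an interval on which $\sin(Nw)\le-\frac12$, followed by one on which $\sin(Nw)\ge\frac12$. Both intervals have length $2\pi/(3N)$, and $|g|\ge A/(16N)$ on them.

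If a rule avoids a wrong action at some point of each of these two intervals, it has a reversal within that oscillation. A rule with at most $k$ reversals is therefore wrong throughout at least $k+2$ of the intervals. Their total length is at least $\delta/3$. By Step 1, the conditional expected regret in the test period of a typical cycle is at least
\[
f_0\cdot\frac\delta3\cdot\frac{\tau}{4K}\Big(\frac{A}{16N}\Big)^2\ \ge\ \frac{c_1}{(k+1)^2},
\]
where $c_1>0$ depends only on $F,c_h,c_p$.

If a cycle is not typical, then either its scatter period has regret at least $\delta$, or the preceding clearing period has regret at least $c_0\delta$ by (\ref{eq:clear}). No period is charged to two cycles. The loss is therefore at least $(T/3)\min\{\delta,\,c_0\delta,\,c_1/(k+1)^2\}$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{AA}
Anupindi, R., and R. Akella. 1993. Diversification under supply uncertainty. \emph{Management Science}, 39(8):944--963.

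\bibitem{BNS}
Baideriakov, A., A. Novikov, and A. Stepanov. Finite demand waves: Learning, supply, advertising and preorders. arXiv:2612.43850.

\bibitem{BM}
Boldrin, M., and L. Montrucchio. 1986. On the indeterminacy of capital accumulation paths. \emph{Journal of Economic Theory}, 40(1):26--39.

\bibitem{CFS}
Chen, W., Q. Feng, and S. Seshadri. 2013. Sourcing from suppliers with random yield for price-dependent demand. \emph{Annals of Operations Research}, 208(1):557--579.

\bibitem{CFK}
Chen, W., A. Fleischhacker, and M.~N. Katehakis. 2015. Dynamic pricing in a dual market environment. arXiv:1509.07338. Statement numbers refer to the arXiv version.

\bibitem{CS}
Chen, X., and D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The finite horizon case. \emph{Operations Research}, 52(6):887--896.

\bibitem{FFS}
Federgruen, A., Q. Feng, and J.~G. Shanthikumar. 2025. On the almost threshold policy for multisourcing under uncertain supplies. \emph{Operations Research}, doi:10.1287/opre.2024.1193.

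\bibitem{FH}
Federgruen, A., and A. Heching. 1999. Combined pricing and inventory control under uncertainty. \emph{Operations Research}, 47(3):454--475.

\bibitem{FY}
Federgruen, A., and N. Yang. 2011. Procurement strategies with unreliable suppliers. \emph{Operations Research}, 59(4):1033--1039.

\bibitem{FJS}
Feng, Q., J. Jia, and J.~G. Shanthikumar. 2019. Dynamic multisourcing with dependent supplies. \emph{Management Science}, 65(6):2770--2786.

\bibitem{FS}
Feng, Q., and J.~G. Shanthikumar. 2018. Supply and demand functions in inventory models. \emph{Operations Research}, 66(1):77--91.

\bibitem{HSU}
Harsha, P., S. Subramanian, and J. Uichanco. 2019. Dynamic pricing of omnichannel inventories. \emph{Manufacturing \& Service Operations Management}, 21(1):47--65.

\bibitem{HG}
Henig, M., and Y. Gerchak. 1990. The structure of periodic review policies in the presence of random yield. \emph{Operations Research}, 38(4):634--643.

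\bibitem{Sam}
Samuelson, P.~A. 1967. General proof that diversification pays. \emph{Journal of Financial and Quantitative Analysis}, 2(1):1--13.

\bibitem{Top}
Topkis, D.~M. 1998. \emph{Supermodularity and Complementarity}. Princeton University Press.

\end{thebibliography}

\end{document}
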